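# Kidney Chains That Are Truthful on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kidney-exchange model of Blum and Gölz (EC 2021), hospitals own the nodes of a directed graph, and a mechanism selects a path starting at an altruistic donor. Hospitals may hide nodes, and they may divert the selected path into their own subgraphs. Truthfulness and high welfare conflict in the worst case, but a few random edges reconcile them approximately and with high probability. We ask which incentive guarantees actually need the random edges.

Guarantees against hiding do not need them. We give a deterministic, exponential-time mechanism that is *exactly* group-strategyproof against hiding, and $(1-o(1))$-individually rational, on *every* graph. Suppose that random cross edges appear with probability $p\in O(\log n/n)$ and that $ps^2\in\omega(\log^3 n)$. Then, with high probability, the mechanism obtains a $1-o(1)$ fraction of the longest path whose segments have average length at least $s$ in each hospital it visits. Diverting the path then gains a hospital at most a factor $1+o(1)$. This holds even if an adversary adds cross edges after seeing the random ones, a case that Blum and Gölz left open.

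Guarantees against diversion are different. For $s\in o(n)$, no deterministic mechanism that limits the gain from hiding and diverting to a constant factor on every graph can guarantee a constant fraction of this benchmark. This is true for two hospitals and every $p$.

## 1 Introduction

A single altruistic kidney donor can start a long chain of transplants, in which the intended donor of each recipient gives to the next patient. Long chains usually pass through several hospitals. The exchange knows only the patient–donor pairs that the hospitals report, and a hospital may withhold some pairs if doing so serves more of its own patients [2].

Blum and Gölz [6] showed that this conflict cannot be resolved on worst-case compatibility graphs. They then added each possible edge between different hospitals with a tiny probability $p$. Even for $p=n^{-c}$ with $1<c<2$, these edges suffice to stitch together long paths inside the hospitals. The resulting mechanism competes with $\mathit{AvgOpt}^s$, the longest path whose visits to each hospital have average length at least $s$.

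Their proof uses the random edges both for welfare and for truthfulness. Suppose that a hospital owns a long internal path that happens to have no edges to other hospitals. Their mechanism selects this path, fails to stitch it, and returns a path inside the altruist's hospital. Hiding the path can then raise the hospital's utility from zero to $\Theta(n)$. Thus, a hospital has reason to be truthful only if it believes the random model, expects the others to be truthful, and ignores lower-order gains.

We ask whether these conditions can be removed: *can a mechanism be truthful on every graph and rely on the random model only for its welfare?* The known lower bounds do not answer this question, since they demand welfare on the same graphs on which they demand truthfulness. The answer turns out to be yes for hiding nodes and no for diverting the path.

### 1.1 Our Techniques and Results

Our mechanism first decides how many nodes each hospital receives, and only then looks for a path. It raises the hospitals' quotas in lockstep, each up to a capacity that depends only on that hospital's subgraph. A step is taken only if the new quota vector, and every smaller vector above a fixed floor, is attained exactly by some path. Hiding nodes never makes this test easier to pass, which gives truthfulness on every graph.

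The work lies in showing that sparse random edges let a graph pass so demanding a test. There are three obstacles.

**Exact counts.** Each stitch wastes an unpredictable number of nodes. A path cannot shed surplus nodes from its middle, so these losses must add up to a prescribed number in every hospital at once.

**Lopsided quotas.** The test includes vectors in which one hospital contributes many paths while all others contribute few nodes. The connecting paths are then so short that a prescribed stitch is unlikely to exist.

**Too many vectors.** The number of hospitals is unrestricted, so the test can involve too many vectors for a direct union bound.

We overcome the first two obstacles with the Park–Pham theorem, applied to a distribution over stitchings whose losses telescope to a constant. For the third, we assemble all required paths from polynomially many building blocks.

**Main Theorem.** *Let $p\in O(\log n/n)$ and $ps^2\in\omega(\log^3 n)$, and allow any number of hospitals. There is a deterministic mechanism, with parameters fixed in advance from $n$, $s$ and $p$, that has the following properties.*

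1. *On every graph, no coalition can strictly benefit all of its members by hiding nodes or incident edges. In particular, truthful reporting is a dominant strategy in the reporting game.*
2. *On every graph, the altruist's hospital receives at least a $1-o(1)$ fraction of what it could obtain alone.*
3. *In the semi-random model, with high probability, the welfare is at least $(1-o(1))\,|\mathit{AvgOpt}^s|$, and no hospital gains more than a factor $1+o(1)$ by hiding and diverting. This remains true if further cross edges are added adaptively.*

The mechanism of [6] requires $ps^2\in\omega(\log^5 n)$ but places no upper bound on $p$. Our upper bound admits the whole slightly semi-random range $p\in o(1/n)$.

Section 3 shows that the guarantee against diversion cannot be extended to every graph, and that individual rationality cannot in general be made exact. Section 4 gives the mechanism and proves parts 1 and 2. Section 5 proves part 3. Sections 6 and 7 discuss the assumptions and limitations.

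### 1.2 Related Work

The model, the benchmarks, matching-time incentive compatibility, and the idea of stitching internal paths chosen hospital by hospital are all due to Blum and Gölz [6]. Other work on hospital incentives mostly concerns short cycles. Ashlagi et al. [1] give a strategyproof constant-factor approximation for pairwise exchange. Ashlagi and Roth [3] and Toulis and Parkes [14] study random compatibility graphs. Blum et al. [5] obtain individual rationality when node ownership is random.

Raising quotas in lockstep is a classical idea, found in Kalai's proportional bargaining solutions [11] and in the uniform rule [13]. Related egalitarian rules are known to be group-strategyproof [8]. Cembrano et al. [7] turn approximate strategyproofness into exact strategyproofness in expectation by randomly discarding selected items. Their reduction needs a downward-closed family of solutions and an approximate guarantee on a downward-closed class of instances. Neither is available here. One can read our probabilistic result as saying that a few random edges supply a substitute for free disposal.

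Our probabilistic tool is the connection between thresholds and spread distributions, due to Frankston et al. [10] and Park and Pham [12]. We use the quantitative form proved by Bell [4]. For recent work on coalitions in kidney exchange, with added altruists as the stabilizing device, see Csáji and Nguyen [9].

## 2 Model

A *graph* is a finite directed graph whose nodes are partitioned into sets $V_i$, one per hospital, with a distinguished altruist $\alpha\in V_a$. An edge is *internal* if its endpoints have the same owner, and is a *cross edge* otherwise. Paths are simple, and the length $|\pi|$ of a path counts its nodes. The *segments* of a path are its maximal internal subpaths. We write $\ell$ for the length of a longest internal path from $\alpha$. Logarithms are to base 2.

A mechanism $M$ maps every graph $G$ to a path $M(G)$ from $\alpha$. The *welfare* is $|M(G)|$, and the *utility* of hospital $i$ is $u_i(G)=|M(G)\cap V_i|$. A hospital may hide any of its nodes other than $\alpha$. It may also *divert* the returned path at one of its nodes $v$. To do so, it replaces the part from $v$ onward by an internal path that starts at $v$, avoids the earlier nodes, and may use hidden nodes.

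We consider the following properties of $M$ on a graph $G$.

**Group-strategyproofness.** No nonempty coalition can make all its members strictly better off by hiding its nodes or edges incident to them.

**$\eta$-individual rationality.** We have $u_a(G)\ge\eta\ell$.

**$\rho$-matching-time incentive compatibility.** No hospital $i$ can obtain more than $\rho\,u_i(G)$ by hiding nodes, diverting, or both.

A property is *unconditional* if it holds on every graph. Whatever the other hospitals report, the result is again a graph. Unconditional group-strategyproofness therefore makes truthful reporting a dominant strategy.

In the *semi-random model*, an arbitrary graph on $n$ nodes is fixed, and each possible cross edge is added independently with probability $p$. A path from $\alpha$ is *$s$-admissible* if, in each hospital it visits, its segments have average length at least $s$. The benchmark $\mathit{AvgOpt}^s$ is a longest $s$-admissible path in the final graph, or the empty path if there is none. The weaker benchmark $\mathit{SOpt}^s$ requires every segment to have length at least $s$.

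## 3 Lower Bounds

### 3.1 Diversion on Every Graph

Unconditional protection against diversion prevents the altruist's hospital from getting much beyond the number of nodes that it can reach by itself.

**Theorem 1.** *Let $\rho\ge1$, and let $M$ be a deterministic mechanism that is $\rho$-matching-time incentive compatible on every graph with two hospitals. Let $G$ be such a graph, and let $R$ be the set of nodes reachable from $\alpha$ along internal edges, including $\alpha$. Then $u_a(G)\le\rho^2|R|+\rho$.*

*Proof.* Let $a=1$ and $r=\lfloor\rho|R|\rfloor+1$, and suppose for contradiction that $u_1(G)>\rho r$. Throughout, $V_1$ and $V_2$ refer to $G$. Put $B=V_1\setminus R$. Every path from $\alpha$ that meets $B$ also meets $V_2$.

Obtain $G_0$ from $G$ by attaching an internal path $S$, consisting of $\alpha$ followed by $r-1$ new nodes. Let $N$ be the number of nodes of $G_0$. For $i=1,2$, let $T_i$ be a new internal path of hospital $i$ with more than $\rho N$ nodes. The first node of $T_1$ receives an edge from every node of $B$, and the first node of $T_2$ receives an edge from every node of $V_2$. Let $G_1$, $G_2$ and $G_{12}$ arise from $G_0$ by adding $T_1$, $T_2$, or both. The three added paths are dead ends, so a path from $\alpha$ uses new nodes from at most one of them.

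We use the following observation.

$(*)$ *If hiding $T_i$ yields a path containing a predecessor of the first node of $T_i$, then the truthful path enters $T_i$.*

Indeed, hospital $i$ can hide $T_i$ and then divert into it. Its truthful utility must therefore be at least $|T_i|/\rho>N$.

In $G_0$, hospital 1 can hide the new nodes of $S$, so $u_1(G_0)\ge u_1(G)/\rho>r$. Hence $M(G_0)$ avoids these nodes. Since $r>|R|$, it meets $B$, and thus also $V_2$. By $(*)$, $M(G_1)$ enters $T_1$ and $M(G_2)$ enters $T_2$.

Since $M(G_1)$ enters $T_1$, it meets $B$ and therefore $V_2$. In $G_2$, hospital 1 can divert into $S$ at $\alpha$, so $u_1(G_2)\ge r/\rho>|R|$. The path $M(G_2)$ enters $T_2$ and so avoids the new nodes of $S$. It must therefore meet $B$.

Now apply $(*)$ to both hospitals in $G_{12}$. It shows that $M(G_{12})$ enters both $T_1$ and $T_2$, which is impossible. ∎

**Corollary 2.** *For every integer $1\le s\le n/3$ and every $p$, there is a two-hospital instance on which $|\mathit{SOpt}^s|=n$, while every mechanism as in Theorem 1 has welfare at most $3\rho^2s$ with probability one.*

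*Proof.* Let the base graph be a single path. Hospital 1 owns its first $s$ and last $n-2s$ nodes, and hospital 2 owns the $s$ nodes between them. Cross edges do not change $R$, which has $s$ nodes. The welfare is therefore at most $\rho^2s+\rho+s$. ∎

### 3.2 Exact Individual Rationality

The worst-case instance from [6, Theorem 1] also shows that some slack in individual rationality is needed in the presence of random edges.

**Proposition 3.** *Let $p\in o(n^{-3/2})$ and $n=4k$. There is an instance with $|\mathit{SOpt}^{k}|\ge3k$ on which, with high probability, every path from $\alpha$ that gives hospital $a$ at least $\ell$ nodes has length $2k$.*

*Proof.* Hospital $a$ owns a path $v_1\cdots v_{2k}$ with $v_1=\alpha$. A second hospital owns another path of $2k$ nodes, whose first node receives an edge from $v_k$.

Suppose that a path from $\alpha$ contains all of $V_a$ and visits the second hospital. Let $v_j$ end its first segment. Then $v_j$ has an outgoing cross edge, and either $j=2k$ or $v_{j+1}$ has an incoming cross edge. The probability that such a $j$ exists is at most $n(pn)^2+2pn\to0$, where the second term accounts for $j\in\{k,2k\}$. ∎

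## 4 An Unconditionally Group-Strategyproof Mechanism

The mechanism has three integer parameters, $m\ge20$, $\tau\ge6$ and $w\ge1$, which do not depend on the reports. Put
$$\sigma=mw,\qquad g=(m-9)w,\qquad \eta=\Big(1-\frac9m\Big)\Big(1-\frac1\tau\Big).$$
A hospital earns one share for every $\sigma$ nodes that it can place on long internal paths. Each share pays exactly $g$ nodes, and the difference covers the cost of stitching.

Formally, the *capacity* $K_i$ is the largest integer $K\ge0$ such that some family of at most $K$ disjoint $i$-internal paths has total length at least $K\sigma$. Hospital $i$ is *active* if $K_i\ge\tau$, and $A$ denotes the set of active hospitals.

A graph is *open* if $a\in A$, $|A|\ge2$, and some path from $\alpha$ has the following properties: it has at most $w$ nodes, it stays within active hospitals, and its last node starts an internal path of $w$ nodes. The two paths may overlap. If a subgraph of $G$ is open, then so is $G$.

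A path from $\alpha$ *realizes* a vector $y\in\mathbb Z^A$ if it stays within active hospitals and, for each $i\in A$:

- it contains exactly $gy_i$ nodes of hospital $i$, and
- all but at most $4w$ of these nodes lie in at most $y_i+1$ segments.

A vector $x\in\mathbb Z^A$ with all entries at least $\tau$ is *secure* if every integer vector $y$ with $\tau\le y_i\le x_i$ for all $i$ is realized by some path. Lowering entries of a secure vector, but not below $\tau$, keeps it secure.

> **Mechanism 1 (lockstep mechanism).** All quantities refer to the reported graph.
>
> 1. Let $r=\max\{\tau,\lfloor\ell/\sigma\rfloor\}$.
> 2. If the graph is open, define for each integer $t\ge\tau$ the vector $c(t)\in\mathbb Z^A$ by $c_a(t)=\min\{\max\{t,r\},K_a\}$ and $c_i(t)=\min\{t,K_i\}$ for $i\ne a$.
> 3. If the graph is not open, or if $c(\tau)$ is not secure, return the *default*: an internal path from $\alpha$ with $\min\{\ell,gr\}$ nodes.
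> 4. Otherwise, let $t^*$ be the largest $t\in[\tau,\max_iK_i]$ for which $c(t)$ is secure. Return a path that realizes $c(t^*)$.

Ties between paths are broken in any fixed way.

**Theorem 4.** *On every graph, Mechanism 1 is $\eta$-individually rational and group-strategyproof.*

*Proof.* If $a$ is active, then $r\le K_a$, so in an open graph $c_a(t)\ge c_a(\tau)=r$. Thus, in all cases,
$$u_a(G)\ge\min\{\ell,gr\}.\tag{1}$$
Since $\ell<(r+1)\sigma$ and $r\ge\tau$, we have $gr\ge\eta\ell$. This proves individual rationality.

Suppose that a coalition $C$ reports the subgraph $G'$ and that all its members strictly gain. Primed quantities refer to $G'$. We have $K_i'\le K_i$, with equality for $i\notin C$. Likewise, $\ell'\le\ell$ and $r'\le r$, with equality if $a\notin C$.

The outcome on $G'$ cannot be the default. The default gives nothing to hospitals other than $a$, and by (1) it does not benefit $a$. So $G'$ is open, and $M(G')$ realizes a vector $x'=c'(t')$ that is secure in $G'$.

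Every member of $C$ has positive utility in $G'$ and is therefore active there. Hence $A'=A$. It follows that $G$ is open and that $x'$ is secure in $G$. Moreover, $x'\le c(t')$, with equality in the coordinates outside $C$.

*Case 1: $c(\tau)$ is not secure in $G$.* We show that $c(\tau)\le x'$, which is a contradiction. For $i\ne a$, we have $c_i(\tau)=\tau\le x_i'$. The remaining inequality $r\le x_a'$ is clear if $a\notin C$ or $r=\tau$. Otherwise, $r=\lfloor\ell/\sigma\rfloor$, so $u_a(G)=gr$, and the gain of $a$ implies $x_a'>r$.

*Case 2: $M(G)$ realizes $c(t^*)$.* For each $i\in C$, we have $c_i(t')\ge x_i'>c_i(t^*)$. Therefore $t^*+1\le t'\le\max_jK_j$. Each coordinate of $c$ grows by at most one per step, so
$$c_i(t^*+1)\le c_i(t^*)+1\le x_i'\quad(i\in C),\qquad c_j(t^*+1)\le c_j(t')=x_j'\quad(j\in A\setminus C).$$
Thus $c(t^*+1)$ is secure in $G$, contrary to the choice of $t^*$. ∎

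## 5 Welfare and Matching-Time Incentive Compatibility

On a worst-case graph, the quotas may stop rising immediately. We now show that, with high probability, an open semi-random graph lets them rise all the way to the capacities.

### 5.1 Main Result

**Theorem 5.** *Fix $n\ge2$ nodes, their owners, the altruist and the internal edges. Suppose that*
$$\tau\ge\log n,\qquad \tau\sigma\le s,\qquad w\sigma\ge8n,\qquad pw^2\ge10^5\log n.\tag{2}$$
*With probability at least $1-2/n$ over the random cross edges, the following hold for every graph $G$ obtained by adding these edges and any further cross edges.*

*(a) For every $s$-admissible path $\pi$ in $G$ and every hospital $i$, Mechanism 1 gives $u_i(G)\ge\eta\,|\pi\cap V_i|$. In particular, its welfare is at least $\eta\,|\mathit{AvgOpt}^s|$.*

*(b) Mechanism 1 is $\rho$-matching-time incentive compatible on $G$, where $\rho=(1+3/\tau)/(1-9/m)$.*

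To obtain the Main Theorem, let $\kappa=ps^2/\log^3n$, which tends to infinity. For large $n$, choose
$$\tau=\lceil\log n\rceil,\qquad m=\lfloor\kappa^{1/4}\rfloor,\qquad w=\lfloor s/(m\tau)\rfloor.$$
Then $pw^2\ge(1-o(1))\sqrt\kappa\log n$. Since $p\in O(\log n/n)$, this also gives $w^2\in\omega(n)$. Thus (2) holds for large $n$, and both $\eta$ and $\rho$ tend to 1. Theorems 4 and 5 give the claim.

We prove Theorem 5 by defining a likely event (Lemma 8). On this event, every open graph has a secure capacity vector (Lemma 9), and an admissible path makes the graph open (Lemma 10). These lemmas assume (2) and $|A|\ge2$. Note that $A$ and the capacities depend only on internal edges.

### 5.2 Building Blocks

The following lemma stitches paths with an exactly prescribed loss. Its proof is in Appendix A.

**Lemma 6 (exact stitching).** *Let $N\ge2$ and $1\le w,\mu\le4^N$ be integers, and let $0<\delta<1$. Let $P_0,\dots,P_N$ be disjoint internal paths of one hospital, each with at least $4w$ nodes. Let $\Gamma_1,\dots,\Gamma_N$ be disjoint internal paths of another hospital, each with exactly $4\mu$ nodes. Suppose that $pNw\mu\ge1100\log(2N/\delta)$.*

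*With probability at least $1-\delta$, the random edges join one subpath of each of these $2N+1$ paths into a single path that*

- *begins with the first $w$ nodes of $P_0$ and ends with the last $w$ nodes of $P_N$, and*
- *has exactly $\sum_j|P_j|-2Nw$ nodes of the first hospital and exactly $2N\mu$ nodes of the second.*

All choices in the rest of this subsection are made before the random edges are drawn.

For each $i\in A$, fix a family $\mathcal P_i$ of at most $K_i$ disjoint internal paths of total length at least $K_i\sigma$. A *window* is a subpath of $w$ nodes of one of these paths. The first node $v$ of a window is a *core node*, and $Z_v$ denotes that window. All but at most the last $w-1$ nodes of each path are core nodes. Hence hospital $i$ has at least $K_i\sigma/2$ core nodes.

**Lemma 7.** *Let $v$ be a core node, let $i\in A$, and let $\tau\le t\le K_i$. There are disjoint subpaths $P_0,\dots,P_t,\Gamma$ of the paths in $\mathcal P_i$, consisting of core nodes outside $Z_v$, such that*
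$$|\Gamma|=w,\qquad |P_j|\ge4w\ \text{ for all }j,\qquad \sum_j|P_j|\ge(m-6)tw.$$

*Proof.* Take the $t$ longest paths in $\mathcal P_i$, or all of them if there are fewer. Their total length is at least $t\sigma$. Delete the non-core nodes and $Z_v$. This costs at most $(t+1)w$ nodes and leaves at most $t+1$ paths. Discard those with fewer than $4w$ nodes. Since $t\ge6$, the remaining total is at least
$$tmw-5(t+1)w\ge(m-6)tw+w.$$
The longest remaining path has at least $12w$ nodes, and we cut $\Gamma$ from its end. As long as at most $t$ paths other than $\Gamma$ remain, the longest has at least $14w$ nodes, and we halve it. We stop at $t+1$ paths. ∎

For each triple $(v,i,t)$, fix such paths and call them the *kit* of $(v,i,t)$. The first $w$ nodes of $P_0$ are its *entrance*, and the last $w$ nodes of $P_t$ are its *exit*. Both are windows.

Fix a cyclic order on $A$, with successor $i^+$ and predecessor $i^-$. Each hospital will connect its paths through the path $\Gamma$ of its successor. Define
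$$\gamma(t)=2t\lfloor w/(4t)\rfloor\le w/2.$$
For a core node $v$, a hospital $i\in A$, and integers $t\in[\tau,K_i]$, $t'\in[\tau,K_{i^+}]$ and $x\in[gt-4w,\,gt+2w]$, a *leg* is a path with these properties:

- It begins with the entrance and ends with the exit of the kit of $(v,i,t)$.
- It has exactly $x$ nodes of hospital $i$. They form $t+1$ segments and lie in that kit's paths $P_0,\dots,P_t$.
- Its other nodes are exactly $\gamma(t)$ nodes of the path $\Gamma$ in the kit of $(v,i^+,t')$.

Finally, put
$$J=\sum_{i\in A}K_i-\max_{i\in A}K_i,\qquad \lambda=\lfloor w/(4J)\rfloor.$$
By (2), we have $1\le J\le n/\sigma\le w/8$, so $w/(8J)\le\lambda\le w$. For every node $z$ that starts an internal path of $\lambda$ nodes, fix one such path $R_z$.

**Lemma 8.** *With probability at least $1-2/n$, the following all hold using only internal and random edges.*

- **(E1)** *For every ordered pair of windows in different hospitals, an edge leads from the first to the second.*
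- **(E2)** *From every $R_z$, an edge leads to a core node.*
- **(E3)** *A leg exists for every choice of $(v,i,t,t',x)$ as above.*

*Proof.* (E1) fails with probability at most $n^2e^{-pw^2}$.

At least $J\sigma/2$ core nodes lie outside the hospital of any given $z$. Hence (E2) fails with probability at most
$$ne^{-p\lambda J\sigma/2}\le ne^{-pw\sigma/16}\le ne^{-pw^2}.$$

For (E3), fix $(v,i,t,t',x)$. Since $g=(m-9)w$, $m\ge20$ and $t\ge6$,
$$4w(t+1)\le x+2tw\le(m-6)tw.$$
We can therefore shorten $P_0,\dots,P_t$ to total length exactly $x+2tw$, keeping at least $4w$ nodes in each. We shorten $P_t$ from the front and the others from the back, which preserves the entrance and the exit.

Let $\mu=\lfloor w/(4t)\rfloor$. As $t\le n/\sigma\le w/8$, we have $\mu\ge w/(8t)\ge1$. Cut $t$ disjoint subpaths of $4\mu$ nodes from the successor's path $\Gamma$, and apply Lemma 6 with $N=t$ and $\delta=n^{-6}$. Its hypotheses hold because $\mu\le w\le n\le2^t$ and
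$$ptw\mu\ge pw^2/8\ge7700\log n\ge1100\log(2t/\delta).$$
The resulting path is a leg. There are at most $n^5$ choices of the tuple, so (E3) fails with probability at most $1/n$. The three failure probabilities sum to at most $2/n$. ∎

### 5.3 Assembling the Path

From now on, assume (E1)–(E3). Additional cross edges cannot destroy these properties, and the remaining arguments are deterministic.

**Lemma 9.** *If $G$ is open, then $(K_i)_{i\in A}$ is secure. Consequently, $u_i(G)=gK_i$ for all $i\in A$.*

*Proof.* Take the path that witnesses openness, and let $z$ be its last node. Since $\lambda\le w$, the path $R_z$ is defined. By (E2), we can continue along $R_z$ to a core node. This gives a walk from $\alpha$ with at most $2w$ nodes, all in active hospitals. Cut the walk at its first core node, and call that node $v$.

Let $y$ be an integer vector with $\tau\le y_i\le K_i$ for all $i\in A$. For hospital $i$, use the kit of $(v,i,y_i)$. List $A$ in cyclic order as $i_1,\dots,i_k$, where $i_1$ does not own $v$. By (E1), choose an edge from $Z_v$ to the entrance of $i_1$. For each $j<k$, also choose an edge from the exit of $i_j$ to the entrance of $i_{j+1}$.

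Continue the walk along $Z_v$ to the tail of the first chosen edge, and remove cycles. This gives a path $Q$ from $\alpha$ with at most $3w$ nodes. All core nodes of $Q$ lie in $Z_v$, so $Q$ is disjoint from all the kits in use.

Let $b_i=|Q\cap V_i|$. Let $d_i<2w$ count the nodes that the chosen edges skip in hospital $i$. These are the entrance nodes before the head of the incoming edge and, unless $i=i_k$, the exit nodes after the tail of the outgoing edge. Set
$$x_i=gy_i+d_i-b_i-\gamma(y_{i^-})\in[gy_i-4w,\ gy_i+2w].$$
By (E3), there is a leg for each tuple $(v,i,y_i,y_{i^+},x_i)$. These legs are pairwise disjoint. Delete the skipped nodes, and join $Q$ and the legs by the chosen edges.

On the resulting path, hospital $i$ has
$$b_i+(x_i-d_i)+\gamma(y_{i^-})=gy_i$$
nodes. All but $b_i+\gamma(y_{i^-})\le4w$ of them lie in the $y_i+1$ segments of its own leg. The path therefore realizes $y$.

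Thus the capacity vector is secure. It equals $c(\max_iK_i)$, so the mechanism realizes it. ∎

**Lemma 10.** *If $G$ contains an $s$-admissible path, then $G$ is open.*

*Proof.* Let $\pi$ be such a path. Suppose that it has $h_i\ge1$ segments and $L_i$ nodes in hospital $i$. Then $L_i\ge sh_i\ge\tau\sigma h_i$, so these segments witness
$$K_i\ge\lfloor L_i/\sigma\rfloor\ge\tau h_i.\tag{3}$$
In particular, all hospitals on $\pi$ are active, including $a$.

By (3), at most $J$ segments of $\pi$ lie outside a fixed hospital of largest capacity. Consecutive segments have different owners, so $\pi$ has at most $2J+1\le3J$ segments.

Some segment has at least $s\ge\lambda$ nodes. Let $z$ be the first node of the first segment with at least $\lambda$ nodes. Follow $\pi$ to $z$, and then use (E2) to continue along $R_z$ to a core node. This walk stays within active hospitals, and its number of nodes is at most
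$$(3J-1)(\lambda-1)+\lambda+1\le3J\lambda\le w.$$
It contains a path from $\alpha$ to a core node, and every core node starts an internal path of $w$ nodes. ∎

*Proof of Theorem 5.* If $|A|\ge2$, assume the event of Lemma 8. If $|A|\le1$, no assumption is needed.

(a) Let $\pi$ be $s$-admissible. Inequality (3) holds regardless of $|A|$. If $|A|\le1$, it shows that $\pi$ is internal to $a$, and Theorem 4 gives $u_a(G)\ge\eta\ell\ge\eta|\pi|$. Otherwise, Lemmas 9 and 10 apply. Each hospital on $\pi$ has $L_i\ge\tau\sigma$, and so
$$u_i(G)=gK_i\ge g\,(L_i/\sigma-1)\ge\eta L_i.$$

(b) Let $G'$ be any reported subgraph of $G$.

If $G$ is not open, neither is $G'$, and the mechanism returns the default. Only $a$ appears on this path. After any diversion, it obtains at most $\ell\le u_a(G)/\eta\le\rho\,u_a(G)$.

Now suppose that $G$ is open. Hospitals outside $A$ do not appear on $M(G')$ and obtain nothing. Consider $i\in A$. By the maximality of $K_i$, any $K_i+2$ or fewer disjoint $i$-internal paths in $G$ have total length less than $(K_i+2)\sigma$.

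If $M(G')$ is the default, then after any diversion the nodes of $i$ lie on one internal path. Otherwise, either $i$ does not appear on $M(G')$, or the path realizes a vector with $y_i\le K_i'\le K_i$. A diversion truncates the path and appends one internal path. Afterwards, all but $4w$ nodes of $i$ lie on at most $y_i+2$ disjoint internal paths. In every case, hospital $i$ obtains at most
$$(K_i+2)\sigma+4w\le(K_i+3)\sigma\le(1+3/\tau)\,\sigma K_i=\rho\,u_i(G).\qquad∎$$

## 6 Alternative Modeling Assumptions

**Adaptive cross edges.** In the model that Blum and Gölz call "IRAB", the adversary fixes the internal edges, sees the random edges, and then adds cross edges before the benchmark is computed. They note that such an adversary can mislead their graph search, and they leave the high-averages benchmark open in this model [6, Section 6]. Theorem 5 holds simultaneously for all additional cross edges. It therefore settles this case in our parameter range.

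**Untruthful opponents.** The proof of Theorem 5(b) allows any subgraph $G'$. On the good event, no profile of reports, followed by a diversion of its own, gives a hospital more than $\rho$ times its utility at the truthful profile.

**Unknown edge probability.** A lower bound on $p$ suffices to choose the parameters. Under the hypothesis $ps^2\in\omega(\log^5n)$ of [6], and with $p\in O(\log n/n)$, one may take $m=\tau$. The parameters then depend only on $n$ and $s$. A wrong belief about $p$ can affect the guarantees of Theorem 5, but never those of Theorem 4.

## 7 Discussion

The mechanism of [6] gives the same kind of guarantee against hiding and against diversion. Our results separate the two. Hiding can be made unprofitable exactly, for coalitions, and on every graph, at a vanishing cost relative to the semi-random benchmark. For deterministic mechanisms, even a constant-factor guarantee against hiding and diversion on every graph forfeits almost all of that benchmark when $s\in o(n)$. An additive bound does survive: by Theorem 4, a hospital that hides and diverts never gains more than the length of its longest internal path.

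Mechanism 1 uses exhaustive search, and we have not optimized its constants or logarithmic factors. The condition $w\sigma\ge8n$ lets a small hospital connect all the paths of a large one, and our analysis does not cover denser perturbations with segments so short that this condition fails. It also remains open how well a randomized mechanism can deter diversion, in expectation, on every graph.

## References

[1] I. Ashlagi, F. Fischer, I. A. Kash, A. D. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior*, 2015.

[2] I. Ashlagi, A. E. Roth. New challenges in multihospital kidney exchange. *American Economic Review, Papers and Proceedings*, 2012.

[3] I. Ashlagi, A. E. Roth. Free riding and participation in large scale, multi-hospital kidney exchange. *Theoretical Economics*, 2014.

[4] T. Bell. The Park–Pham theorem with optimal convergence rate. arXiv:2210.03691, 2023.

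[5] A. Blum, I. Caragiannis, N. Haghtalab, A. D. Procaccia, E. B. Procaccia, R. Vaish. Opting into optimal matchings. *SODA*, 2017.

[6] A. Blum, P. Gölz. Incentive-compatible kidney exchange in a slightly semi-random model. *EC*, 2021. arXiv:2106.11387.

[7] J. Cembrano, M. Klimm, M. Knaack, A. Merino. Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278, 2026.

[8] S. Chandramouli, J. Sethuraman. Groupstrategyproofness of the egalitarian mechanism for constrained rationing problems. arXiv:1107.4566, 2011.

[9] G. Csáji, T. Nguyen. Core-stable kidney exchange via altruistic donors. arXiv:2602.10725, 2026.

[10] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.

[11] E. Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica*, 1977.

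[12] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *FOCS*, 2022.

[13] Y. Sprumont. The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica*, 1991.

[14] P. Toulis, D. C. Parkes. Design and analysis of multi-hospital kidney exchange mechanisms using random graphs. *Games and Economic Behavior*, 2015.

## Appendix A: Proof of Lemma 6

Let $0<q<1$. A family $\mathcal H$ of subsets of a finite set $X$ is *$q$-small* if there is a family $\mathcal G$ such that every member of $\mathcal H$ contains a member of $\mathcal G$, and $\sum_{S\in\mathcal G}q^{|S|}\le1/2$. We use the following result.

**Theorem** (Park–Pham [12], in the form of Bell [4, Theorem 3]). *Suppose that $\mathcal H$ is not $q$-small and that its largest member has $k\ge2$ elements. Let $0<\delta<1$. If each element of $X$ is sampled independently with probability $p\ge48q\log(k/\delta)$, then the sample contains a member of $\mathcal H$ with probability at least $1-\delta$.*

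A random member $F$ of $\mathcal H$ is *$q$-spread* if $\Pr[S\subseteq F]\le q^{|S|}$ for all $S\subseteq X$. If such an $F$ exists, then $\mathcal H$ is not $q$-small. Indeed, if every member of $\mathcal H$ contains a member of $\mathcal G$, a union bound gives $\sum_{S\in\mathcal G}q^{|S|}\ge1$.

Let $X$ be the set of possible cross edges. Let $\mathcal H$ consist of the sets of $2N$ cross edges that complete a path as in the lemma. We construct a $q$-spread member of $\mathcal H$ for $q=8e/(Nw\mu)$. The hypothesis of the lemma implies $q<1$. Since $48\cdot8e<1100$, the lemma then follows.

**The distribution.** Arrange the paths in an alternating sequence that starts with $P_0$ and ends with $P_N$. Order $P_1,\dots,P_{N-1}$ and $\Gamma_1,\dots,\Gamma_N$ uniformly and independently.

The paths $P_j$ have $2N$ ends other than the front of $P_0$ and the back of $P_N$. Index these ends by $\mathbb Z/2N\mathbb Z$ in a fixed way. Draw independent uniform numbers $\xi_k\in\{1,\dots,w\}$, and delete
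$$\zeta_k=w+\xi_k-\xi_{k+1}\in[1,2w-1]$$
nodes from end $k$. The sum telescopes, so exactly $2Nw$ nodes are deleted.

Independently, trim the $2N$ ends of the paths $\Gamma_j$ in the same way, with $\mu$ in place of $w$. This deletes exactly $2N\mu$ of their $4N\mu$ nodes.

Every path remains nonempty, and the first $w$ nodes of $P_0$ and the last $w$ nodes of $P_N$ survive. Let $F$ consist of the $2N$ edges that join consecutive trimmed paths. Then $F\in\mathcal H$.

**The spread.** Fix a set $S$ of $j$ edges with $\Pr[S\subseteq F]>0$. The event $S\subseteq F$ prescribes $j$ deletion counts on the paths $P$, another $j$ deletion counts on the paths $\Gamma$, and $j$ adjacencies in the sequence. These three requirements are independent.

First consider the counts $\zeta_k$. If $j<2N$, reveal the numbers $\xi_k$ in cyclic order, beginning just after an index whose count is not prescribed. Each prescribed count then determines a new $\xi$, so the probability is at most $w^{-j}$. If $j=2N$, ignore one requirement to get the bound $w^{-(2N-1)}$. Since $w\le4^N$, the probability is at most $(2/w)^j$ in both cases. In the same way, the counts on the paths $\Gamma$ contribute at most $(2/\mu)^j$.

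For the adjacencies, identify $P_0$ with $P_N$. The sequence becomes a uniformly random directed Hamilton cycle in a complete bipartite digraph with $N$ vertices on each side. There are $N!\,(N-1)!$ such cycles. Suppose that $j_1$ arcs from the $P$-side and $j_2$ arcs from the $\Gamma$-side are prescribed, where $j_1+j_2=j$.

The arcs leaving the $P$-side form a perfect matching, which can be completed in at most $(N-j_1)!$ ways. After this matching is contracted, at most $(N-1-j_2)!$ Hamilton cycles contain the other prescribed arcs if $j_2<N$. At most one does if $j_2=N$.

We use the inequality $(D-d)!/D!\le(e/D)^d$, which holds because $D!/(D-d)!\ge(D!)^{d/D}$. If $j_2<N$, the probability of the adjacencies is at most
$$(e/N)^{j_1}\big(e/(N-1)\big)^{j_2}\le(2e/N)^j.$$
If $j_2=N$, it is at most
$$\frac{(e/N)^{j_1}}{(N-1)!}\le N\,(e/N)^{j}\le(2e/N)^j.$$

Multiplying the three bounds gives
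$$\Pr[S\subseteq F]\le\Big(\frac{8e}{Nw\mu}\Big)^{j}=q^{|S|}.\qquad∎$$
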